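\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The $d/r$ Slowdown Is Unavoidable for Linear Over-the-Air Federated Learning in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sonee, Rini and Huang train a model over a Gaussian multiple-access channel by projecting each $d$-dimensional gradient to $r<d$ dimensions and adding noise for privacy. Their convergence bound is slower by a factor $d/r$. We show that no linear encoder removes this factor in the worst case. Each channel use may carry any linear functional of the local losses, chosen adaptively and at random, and the noise may be zero. For quadratic losses with condition number at most $\kappa$, in the limit $d\to\infty$ with $\kappa$ and $\alpha$ fixed, reducing the worst-case optimality gap to a fraction $\alpha$ takes at least $\frac18(\sqrt\kappa-2)\ln(1/\alpha)$ real channel uses per dimension. Over a noiseless channel, Chebyshev iteration with uncompressed gradients needs at most $\lceil\frac14\sqrt\kappa\ln(4/\alpha)\rceil$. For large $\kappa$ and small $\alpha$, linear dimensionality reduction therefore saves at most a factor $2+o(1)$ in total communication. A standard accelerated server attains the order of the lower bound with the original random-projection encoder, down to its noise floor.
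\end{abstract}

\section{Introduction}
Over-the-air computation (\emph{AirComp}) lets a parameter server (PS) receive the sum of many clients' signals in one transmission. Linear encoders suit this channel, since the sum of the encodings is the encoding of the sum. The \emph{DPRP-FedSGD} scheme of Sonee, Rini and Huang \cite{SRH} applies this to private federated learning (FL). In each of $T$ iterations, clients send a noisy Johnson--Lindenstrauss (JL) projection of their gradients, using the channel $r$ times instead of $d$ times. The part of the convergence bound of \cite{SRH} that is not due to noise decays as $d/(rT)$.

That bound concerns one algorithm with oblivious projections. A PS with a free downlink could do much more. It could aim each projection at the directions it knows least, add momentum or error feedback, or ask for sketches of the Hessian. We ask whether any such design turns the saving per iteration into a large saving in the total number $N=rT$ of channel uses.

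\subsubsection*{Literature Review}
With full gradients, order $\sqrt\kappa\ln(1/\alpha)$ iterations are needed in high dimension \cite{NY}. Lower bounds for randomized methods on quadratics appear in \cite{Sim,BHSW,DEM}. These results count whole matrix--vector products. Applied to projected gradients, they bound $T$ but give no factor $d/r$.

Lower bounds that contain a compression factor are proved in \cite{HCYY,HHY}. There the compressor is a coordinate sparsifier chosen by the adversary, and the algorithm obeys a zero-respecting or span condition. They do not cover dense projections or projections chosen by the PS. Counting arguments for general encoders give order $d\ln(1/\alpha)$ bits without the factor $\sqrt\kappa$ \cite{TL}. The over-the-air converse of \cite{JMT} uses a stochastic gradient oracle, and that of \cite{CCKS} concerns one round of mean estimation.

On the positive side, acceleration with random directions or subspaces is known \cite{NS,VBS,OPT}. Projection can also reduce total communication when the Hessian has small trace \cite{CORE}.

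Two lines of work are closest in technique. Simchowitz, El Alaoui and Recht \cite{SER} hide a spike in a Gaussian matrix and bound how fast matrix--vector products reveal it, and \cite{Sim} transfers this to quadratic minimization. We take the spiked model and the idea of an information recursion from them. Kacham and Woodruff \cite{KW} treat arbitrary adaptive linear measurements of a spiked matrix. They show that order $\log d/\log\log d$ rounds are needed even with very many measurements per round. Their bound has no $\sqrt\kappa$ factor, which requires controlling a growth rate close to one.

\subsubsection*{Contributions}
Theorem~\ref{th:converse} states that after $N\le kd$ channel uses, every linear scheme leaves a fraction at least $e^{-\rho_\kappa k}-o(1)$ of the worst-case initial gap. Here $d\to\infty$ with $k$ and $\kappa$ fixed, and $\rho_\kappa$ is explicit, with $\rho_\kappa\sim8/\sqrt\kappa$ for large $\kappa$. To our knowledge, this is the first bound containing the full product $d\sqrt\kappa\ln(1/\alpha)$ for arbitrary adaptive linear measurements. Its exponent is asymptotically within a factor two of the best possible.

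The main new step is Lemma~\ref{lem:delay}, a deterministic inequality for orthonormal families of matrices. It says that a newly learned direction needs $d$ further measurements to be fully exploited, however these are chosen. Theorem~\ref{th:ach}, which uses standard methods, gives the matching order for the encoder of \cite{SRH}.

\subsubsection*{Notation}
$\|\cdot\|$ is the Euclidean norm of a vector. Matrices carry the inner product $\ip{M}{A}=\tr(M\T A)$ and its norm $\|\cdot\|_F$. The standard basis of $\R^d$ is $e_1,\dots,e_d$.

\section{Preliminaries}
\subsection{Learning Problem}
There are $n$ clients with local losses $F_i$ on $\R^d$. The global loss $F=\frac1n\sum_iF_i$ is $L$-smooth and $\lambda$-strongly convex, with $\kappa=L/\lambda>1$, minimizer $w^*$ and minimum $F^*$. Training starts at $0$. The optimality gap of an output $\hat w$ is $\xi=\E F(\hat w)-F^*$. We write $\mathcal Q_d(\Delta)$ for the set of quadratics
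\begin{equation}\label{eq:quad}
F(w)=\tfrac12w\T Hw-b\T w,\qquad \lambda I\preceq H\preceq LI,\qquad F(0)-F^*\le\Delta .
\end{equation}

\subsection{The DPRP-FedSGD Encoder}
In each iteration of \cite{SRH}, the PS broadcasts a point $p$. All clients apply the same fresh $r\times d$ random matrix to $\nabla F_i(p)$, add artificial noise and transmit together. The PS applies the transposed matrix to the channel output. By \cite[App.~B]{SRH}, the resulting estimate satisfies, given the past,
\begin{equation}\label{eq:moments}
\E\hat g=\nabla F(p),\qquad \E\|\hat g\|^2\le\omega\|\nabla F(p)\|^2+\sigma^2 .
\end{equation}
Here $\omega=1+(d+1)/r$ for Gaussian entries and $\omega=1+(d+s-2)/r$ for Achlioptas entries with parameter $s$. The constant $\sigma^2$ bounds the energy of the decoded artificial and channel noise. If gradients are bounded by $L$, the noise-free term of \cite[Th.~3]{SRH} is $2L^3\omega/(\lambda^2T)$.

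\subsection{Spiked Gaussian Matrices}
Let $W$ be a symmetric $d\times d$ matrix with density proportional to $\exp(-d\|W\|_F^2/4)$, and let $\theta\sim\mathcal N(0,I_d)$ be independent of it. Fix $\beta>1$ and put $z=\beta+1/\beta$. We use two known facts. All limits are in probability as $d\to\infty$.
\begin{itemize}
\item[(F1)] The extreme eigenvalues of $W$ tend to $\pm2$, and $e_1\T(zI-W)^{-1}e_1\to1/\beta$ \cite{AGZ}. The latter follows from the semicircle law and orthogonal invariance.
\item[(F2)] The top eigenvalue $\lambda_1$ of $W+\frac\beta d\theta\theta\T$ tends to $z$, and its unit eigenvector $v$ satisfies $\ip v\theta^2/d\to1-\beta^{-2}$ \cite{BGN}.
\end{itemize}
In \cite{BGN} the spike is $\beta\theta\theta\T/\|\theta\|^2$. It differs from ours by $o(1)$ in operator norm. This does not change the limits, because the second eigenvalue tends to $2<z$.

\section{Problem Formulation and Proposed Approach}
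\subsection{Linear Schemes}
\begin{definition}\label{def:linear}
A \emph{linear scheme} with $N$ real channel uses draws a random element $S$ that does not depend on the losses. For $t=1,\dots,N$ it produces
\[
y_t=\sum_{i=1}^n\varphi_{i,t}(F_i)+\nu_t .
\]
The linear functionals $\varphi_{i,t}$ and the real number $\nu_t$ are measurable functions of $(S,y_1,\dots,y_{t-1})$. The output $\hat w$ is any measurable function of $(S,y_1,\dots,y_N)$.
\end{definition}

The element $S$ collects seeds, fading, artificial noise and channel noise. Revealing all of it to the PS only strengthens a lower bound. There is no constraint on power, privacy, downlink or computation. A complex channel use counts as two real ones.

DPRP-FedSGD is a linear scheme with $N=rT$. So are its variants with adaptive or client-specific projections, and those with client-side momentum or error feedback built from linear sketches. Clients may also send function values, gradients averaged over many points, or Hessian sketches. Clipping, quantization, top-$k$ selection by the clients and multiple local steps are not linear in $F_i$, and are not covered.

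\subsection{Accelerated Server}
For achievability we keep the encoder of \cite{SRH} and change only the PS. Fix $0<\tau\le1/(\omega\sqrt\kappa)$ and set $w^0=a^0=0$. In iteration $t$ the PS broadcasts $p^t$, decodes $\hat g^t$, and updates as follows:
\begin{equation}\label{eq:acc}
p^t=\frac{w^t+\tau a^t}{1+\tau},\qquad
w^{t+1}=p^t-\frac{\tau^2\omega}{\lambda}\hat g^t,\qquad
a^{t+1}=(1-\tau)a^t+\tau p^t-\frac\tau\lambda\hat g^t .
\end{equation}

\section{Main Results}
\subsection{Converse Analysis}
For $\beta>1$, let $\rho(\beta)$ be the unique positive solution of
\begin{equation}\label{eq:rho}
\beta^2\,\frac{1-e^{-\rho}}{\rho}=1 .
\end{equation}
Put $\beta_\kappa=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ and $\rho_\kappa=\rho(\beta_\kappa)$. Since $\rho/(1-e^{-\rho})\ge1+\rho/2$,
\begin{equation}\label{eq:rhobound}
\rho_\kappa\le2(\beta_\kappa^2-1)=\frac{8\sqrt\kappa}{(\sqrt\kappa-1)^2}.
\end{equation}

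\begin{theorem}\label{th:converse}
Fix $0<\lambda<L$ and $k>0$. For each $d$, take any $\Delta>0$, any number of clients, and any linear scheme with $N\le kd$ channel uses. If all clients hold the same loss $F$, then
\[
\liminf_{d\to\infty}\ \sup_{F\in\mathcal Q_d(\Delta)}\frac{\xi}{\Delta}\ \ge\ e^{-\rho_\kappa k}.
\]
\end{theorem}
\begin{IEEEproof}
We outline the argument here and give it in full in Appendices~\ref{app:lemmas}--\ref{app:converse}. The hard Hessian is $zI-W$. Adding a hidden spike to $W$ makes this Hessian almost singular, but $O(d)$ measurements cannot reliably detect the change. A good scheme therefore still finds a point with a very small gradient. After normalization, that gradient has an unusually large correlation with the spike. On the other hand, the information $D(k)$ about the spike after $kd$ measurements essentially obeys the delay inequality $D(k)\le\beta^2\int_{k-1}^kD(s)\,ds$. Its growth exponent is given by \eqref{eq:rho}.
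\end{IEEEproof}

\begin{corollary}\label{cor}
Let $0<\alpha<1$. Let $N_d(\alpha)$ be the least $N$ for which some linear scheme, possibly noiseless, has $\xi\le\alpha\Delta$ on all of $\mathcal Q_d(\Delta)$. Then
\[
\frac{\sqrt\kappa-2}{8}\ln\frac1\alpha\le\frac{\ln(1/\alpha)}{\rho_\kappa}
\le\liminf_{d\to\infty}\frac{N_d(\alpha)}d
\le\limsup_{d\to\infty}\frac{N_d(\alpha)}d
\le\Big\lceil\frac{\sqrt\kappa}{4}\ln\frac4\alpha\Big\rceil .
\]
\end{corollary}
\begin{IEEEproof}
The lower bounds follow from Theorem~\ref{th:converse} and \eqref{eq:rhobound}. Chebyshev iteration with $j$ exact gradients takes $jd$ channel uses and gives $\xi\le4\beta_\kappa^{-2j}\Delta$ \cite{GV}. Finally, $2\ln\beta_\kappa\ge4/\sqrt\kappa$.
\end{IEEEproof}

\begin{remark}
With $r$ channel uses per iteration, Corollary~\ref{cor} gives
\[
T\ge(1-o(1))\,\frac dr\cdot\frac{\sqrt\kappa-2}{8}\ln\frac1\alpha .
\]
The noise in Definition~\ref{def:linear} is arbitrary, so this holds at every privacy level and signal-to-noise ratio. The gradient bound used in \cite{SRH} cannot hold on all of $\R^d$ for a strongly convex loss. For $\Delta\le L/2$, however, every $F\in\mathcal Q_d(\Delta)$ satisfies $\|\nabla F\|\le L$ on the set $\{F\le F(0)\}$.
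\end{remark}

\begin{remark}
Some high-dimensional assumption is necessary, because $d(d+3)/2$ noiseless channel uses determine a quadratic. We do not quantify how large $d$ must be in terms of $k$ and $\kappa$.
\end{remark}

\subsection{Convergence Analysis}
\begin{theorem}\label{th:ach}
For every $L$-smooth and $\lambda$-strongly convex $F$ with $F(0)-F^*\le\Delta$, the updates \eqref{eq:acc} with estimates obeying \eqref{eq:moments} give
\[
\E F(w^T)-F^*\le2e^{-\tau T}\Delta+\frac{\tau\sigma^2}{\lambda}.
\]
\end{theorem}
\begin{IEEEproof}
This is Nesterov acceleration under a growth condition, as in \cite{VBS}. A short proof is given in Appendix~\ref{app:ach}.
\end{IEEEproof}

\begin{remark}
Take Gaussian entries and $\tau=1/(\omega\sqrt\kappa)$. The first term is at most $\alpha\Delta$ once $rT\ge(d+r+1)\sqrt\kappa\ln(2/\alpha)$. For $r\le d$, $\kappa\ge9$ and $\alpha\le1/2$, this is within an absolute constant of Corollary~\ref{cor}. Above the noise floor, oblivious JL projection is thus order-optimal among linear schemes in high dimension. Only the broadcast points have changed. The privacy and power analysis of \cite{SRH} is unaffected, provided its gradient bound holds at those points.
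\end{remark}

\section{Numerical Results}
Table~\ref{tab} evaluates the formulas above for $\alpha=10^{-3}$, zero noise, $d\to\infty$ and $r/d\to0$. The last column uses $\Delta=L^2/(2\lambda)$, the largest initial gap allowed by the gradient bound of \cite{SRH}, and equals $4\kappa/\alpha$. The guarantee of \cite{SRH} can be improved by several orders of magnitude. In these examples, no linear scheme improves on uncompressed Chebyshev iteration by a factor of three.

\begin{table}[h]
\centering
\caption{Channel uses per dimension, $N/d$, for $\alpha=10^{-3}$}\label{tab}
\begin{tabular}{c|c|cccc}
$\kappa$ & $\rho_\kappa$ & Lower bound & Chebyshev & Theorem~\ref{th:ach} & \cite[Th.~3]{SRH}\\\hline
$10^2$ & $0.865$ & $7.9$ & $21$ & $77$ & $4\cdot10^5$\\
$10^3$ & $0.259$ & $26.7$ & $66$ & $241$ & $4\cdot10^6$\\
$10^4$ & $0.0805$ & $85.7$ & $208$ & $761$ & $4\cdot10^7$
\end{tabular}
\end{table}

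\section{Conclusion}
The noise-free term $d/(rT)$ in the analysis of DPRP-FedSGD can be improved to exponential decay in $rT/(d\sqrt\kappa)$. For ill-conditioned losses in high dimension, no linear scheme has a worst-case exponent of larger order. Two questions remain open here. The first is the exact constant for quadratics, which lies between $1/8$ and $1/4$. A saving of a factor two does occur for Hessians with a known two-cyclic structure \cite{GV}. The second is whether nonlinear encoders obey a similar bound when clients hold different losses and have limited power.

\appendices
\section{Two Lemmas on Orthonormal Measurements}\label{app:lemmas}
Let $M_1,\dots,M_t$ be fixed orthonormal symmetric $d\times d$ matrices. For $0\le s\le t$ define
\[
P_s=\frac2d\sum_{i\le s}M_i^2 .
\]
Then $P_s\succeq0$ and $\tr P_s=2s/d$. For a unit vector $x$, the number $x\T P_sx$ is roughly the fraction of the product $Ax$ revealed by the measurements $\ip{M_i}A$, $i\le s$.

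\begin{lemma}\label{lem:delay}
Let $x=x_1+\dots+x_J$ with the $x_j$ mutually orthogonal. Suppose that $x_j\T P_{s_{j-1}}x_j\le\eta\|x_j\|^2$ for each $j$, where $0\le s_0,\dots,s_{J-1}\le t$. Then
\[
\sqrt{x\T P_tx}\le\Bigg(\sum_{j=1}^J\min\Big\{1,\frac{t-s_{j-1}}d\Big\}\|x_j\|^2+\frac Jd\|x\|^2\Bigg)^{1/2}+\sqrt{J\eta}\,\|x\| .
\]
\end{lemma}
\begin{IEEEproof}
Let $\Pi_j$ be the orthogonal projection onto the span of $\{M_ix_j:s_{j-1}<i\le t\}$. Its rank is at most $\min\{d,t-s_{j-1}\}$. We have $x\T P_tx=\frac2d\sum_i\|M_ix\|^2$ and
\[
M_ix=\sum_j\Pi_jM_ix_j+\sum_j(I-\Pi_j)M_ix_j .
\]
We bound the two parts in the norm $(\frac2d\sum_i\|\cdot\|^2)^{1/2}$ and add the results.

The vector $(I-\Pi_j)M_ix_j$ vanishes for $i>s_{j-1}$. Hence $\frac2d\sum_i\|(I-\Pi_j)M_ix_j\|^2\le\eta\|x_j\|^2$. The second part therefore has norm at most $\sqrt\eta\sum_j\|x_j\|\le\sqrt{J\eta}\|x\|$.

The $a$-th coordinate of the first part is $\ip{M_i}{X_a}$, where $X_a=\sum_j\Pi_je_ax_j\T$. Bessel's inequality among symmetric matrices gives
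\[
\sum_i\ip{M_i}{X_a}^2\le\big\|\tfrac12(X_a+X_a\T)\big\|_F^2=\tfrac12\|X_a\|_F^2+\tfrac12\tr(X_a^2).
\]
By orthogonality of the $x_j$, we have $\sum_a\|X_a\|_F^2=\sum_j\rank(\Pi_j)\|x_j\|^2$. Also,
\[
\sum_a\tr(X_a^2)=\sum_{j,l}\ip{\Pi_lx_j}{\Pi_jx_l}\le\Big(\sum_j\|x_j\|\Big)^2\le J\|x\|^2 .
\]
Summing over $a$ and multiplying by $2/d$ bounds the first part as claimed.
\end{IEEEproof}

\begin{lemma}\label{lem:chaos}
Let $\theta,\theta'\sim\mathcal N(0,I_d)$ be independent.
\begin{enumerate}
\item[(a)] There is a random variable $R$ with $\E R^2\le24t+8d$ such that $\sum_{i\le t}(\theta\T M_i\theta)^2\le2d\,\theta\T P_t\theta+d+R$.
\item[(b)] The sum $\sum_{i\le t}\ip{\theta}{M_i\theta}\ip{\theta'}{M_i\theta'}$ has mean at most $d$ and variance at most $4t+4d$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $I_p$ denote the Wiener--It\^o integral of order $p$ in $\theta$, so that $I_2(M)=\theta\T M\theta-\tr M$. We use the following standard facts \cite[Sec.~2.7]{NP}. Integrals of different orders are orthogonal, $\E I_4(f)^2\le24\|f\|_F^2$, and $\E I_2(M)I_2(M')=2\ip M{M'}$. Moreover,
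\[
I_2(M)^2=I_4(M\otimes M)+4I_2(M^2)+2\|M\|_F^2 .
\]
Put $\bar M=\sum_i(\tr M_i)M_i$. This is the projection of the identity onto the span of the $M_i$, so $\|\bar M\|_F^2=\sum_i(\tr M_i)^2\le d$. Expanding the squares gives
\[
\sum_i(\theta\T M_i\theta)^2=2d\,\theta\T P_t\theta-2t+\|\bar M\|_F^2+R,\qquad R=I_4\Big(\sum_iM_i\otimes M_i\Big)+2I_2(\bar M).
\]
The tensors $M_i\otimes M_i$ are orthonormal, which proves (a).

The sum in (b) equals $\|\bar M\|_F^2+I_2(\bar M)+I_2'(\bar M)+\sum_iI_2(M_i)I_2'(M_i)$, where primes refer to $\theta'$. The last three terms are centered and uncorrelated. Their variances are at most $2d$, $2d$ and $4t$.
\end{IEEEproof}

\section{Growth of Information About the Spike}\label{app:info}
Fix $\beta>1$. Under $\PP_0$ let $A=W$, and under $\PP_1$ let $A=W+\frac\beta d\theta\theta\T$. In both cases $W$, $\theta$ and the seed $S$ are independent.

A \emph{strategy} makes $N=Kd$ measurements $Y_t=\sqrt{d/2}\,\ip{M_t}A$. Each symmetric matrix $M_t$ is a function of $(S,Y_1,\dots,Y_{t-1})$. We call $(S,Y_1,\dots,Y_N)$ the \emph{data}. By Gram--Schmidt we may assume that the $M_t$ are orthonormal. A redundant measurement is replaced by a new one, which is possible for large $d$.

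The matrix $W$ is an isotropic Gaussian in the space of symmetric matrices. Hence, given $\theta$ and the past, $Y_t$ is $\mathcal N(0,1)$ under $\PP_0$ and $\mathcal N(\mu_t,1)$ under $\PP_1$. We define $\mu_t$ and its accumulated energy by
\[
\mu_t=\frac{\beta}{\sqrt{2d}}\,\theta\T M_t\theta,\qquad V_t=\frac12\sum_{i\le t}\mu_i^2 .
\]
Under $\PP_0$, the vector $\theta$ is independent of the data.

\begin{proposition}\label{prop}
Let $\rho'>\rho(\beta)$. There is a constant $C=C(\beta,\rho')$ with the following property. Fix an integer $K\ge1$, put $\Gamma=CK^3e^{\rho'K}$, and take any sequence of strategies with $d\to\infty$.
\begin{enumerate}
\item[(i)] For unit vectors $u$ determined by the data and any fixed $\gamma>0$,
\[
\limsup\PP_1\big(V_N+\ip u\theta^2>\gamma\big)\le\Gamma/\gamma .
\]
\item[(ii)] For events $\mathcal E$ determined by the data, $\limsup\PP_1(\mathcal E)\le e^{\beta^2/2}\limsup\PP_0(\mathcal E)^{1/2}$.
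\end{enumerate}
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: a stopped law.}
Put $\tilde\mu_t=\mu_t\mathbf 1\{V_t\le\gamma\}$. This is determined by $\theta$ and the past, and $\frac12\sum_{i\le t}\tilde\mu_i^2\le\min\{\gamma,V_t\}$. Let $\QQ$ be the law of $\theta$ and the data when the same strategy receives $Y_t\sim\mathcal N(\tilde\mu_t,1)$. Then $\QQ$ and $\PP_1$ agree on subsets of $\{V_N\le\gamma\}$. The density of $\QQ$ with respect to $\PP_0$ is $\Lambda=\exp\sum_t(\tilde\mu_tY_t-\tilde\mu_t^2/2)$. Comparing $\Lambda^p$ with the density for the means $p\tilde\mu_t$ gives
\begin{equation}\label{eq:Lp}
\E_0\Lambda^p\le e^{p(p-1)\gamma},\qquad p\ge1 .
\end{equation}

Restricted to $\theta$ and the data up to time $t$, the Kullback--Leibler divergence of $\QQ$ from $\PP_0$ equals $\frac12\E_\QQ\sum_{i\le t}\tilde\mu_i^2$. This is at most $\E_\QQ V_t$, which is finite because $V_t\le\beta^2\|\theta\|^4/(4d)$. Let $B$ be determined by the data up to time $t$, with $0\preceq B\preceq I$ and $\tr B\le h$ for a constant $h$. For $0<\varepsilon<1$, the Donsker--Varadhan inequality gives
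\begin{equation}\label{eq:DV}
\frac{1-\varepsilon}2\,\E_\QQ\,\theta\T B\theta\le\E_\QQ V_t+\ln\E_0\det\big(I-(1-\varepsilon)B\big)^{-1/2}\le\E_\QQ V_t+\frac h2\ln\frac1\varepsilon .
\end{equation}
The last step uses $-\ln(1-(1-\varepsilon)x)\le x\ln(1/\varepsilon)$ for $x\in[0,1]$.

\emph{Step 2: windows.}
Since $\rho'>\rho(\beta)$, we have $\beta^2\int_0^1e^{-\rho's}ds<1$. We can therefore fix an integer $q$ and $\varepsilon\in(0,\frac12]$, depending only on $\beta$ and $\rho'$, such that
\begin{equation}\label{eq:contr}
\vartheta:=\beta^2\Big(\frac1q\sum_{i=0}^{q-1}e^{-\rho'i/q}+32\varepsilon\Big)<1 .
\end{equation}
Below, $C_1$ and $C_2$ depend only on $\beta$ and $\rho'$. Put $J=Kq$, $\eta=\varepsilon^2/J$ and $s_j=\lfloor jd/q\rfloor$.

Let $\Hc_j$ be the span of all eigenvectors of $P_{s_1},\dots,P_{s_j}$ with eigenvalue above $\eta$. These spaces are nested, and $\Hc_j$ is determined by the data up to time $s_j$. Since $\tr P_{s_l}\le2K$, we have $\dim\Hc_j\le2KJ/\eta=2q^2K^3/\varepsilon^2$. Moreover,
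\begin{equation}\label{eq:light}
x\T P_{s_j}x\le\eta\|x\|^2\qquad\text{for all }x\perp\Hc_j .
\end{equation}
Let $\theta_j$ be the projection of $\theta$ onto $\Hc_j$, and let $D_j=\E_\QQ V_{s_j}$. For $j\le0$ set $\Hc_j=\{0\}$ and $D_j=0$. The sequence $D_j$ is nondecreasing.

We apply \eqref{eq:DV} twice. Taking $B$ to be the projection onto $\Hc_j$ gives
\begin{equation}\label{eq:heavy}
\tfrac12\E_\QQ\|\theta_j\|^2\le(1+2\varepsilon)D_j+C_1K^3 .
\end{equation}
Next take $B$ to be $P_{s_j}/\eta$ compressed to $\Hc_j^\perp$. By \eqref{eq:light} we have $B\preceq I$, and $\tr B\le2K/\eta$. Using $\frac12$ in place of $\varepsilon$ in \eqref{eq:DV} gives
\begin{equation}\label{eq:rest}
\E_\QQ\,(\theta-\theta_j)\T P_{s_j}(\theta-\theta_j)\le4\eta D_j+3K .
\end{equation}

\emph{Step 3: the delay inequality.}
Apply Lemma~\ref{lem:delay} with $t=s_j$ and $x_l=\theta_l-\theta_{l-1}$ for $1\le l\le j$. Its hypothesis holds by \eqref{eq:light}. We have $(s_j-s_{l-1})/d\le(j-l+1)/q+1/d$, and
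\[
\sum_{l=1}^j\min\Big\{1,\frac{j-l+1}q\Big\}\|x_l\|^2=\frac1q\sum_{i=0}^{q-1}\|\theta_{j-i}\|^2\le\|\theta_j\|^2 .
\]
Take $d\ge(J+1)/\varepsilon^2$. The error terms in the lemma then add at most $2\varepsilon\|\theta_j\|$ to the square root of this sum. Squaring gives
\begin{equation}\label{eq:delay}
\theta_j\T P_{s_j}\theta_j\le\frac1q\sum_{i=0}^{q-1}\|\theta_{j-i}\|^2+8\varepsilon\|\theta_j\|^2 .
\end{equation}
Since $P_{s_j}\succeq0$, we also have
\[
\theta\T P_{s_j}\theta\le(1+\varepsilon)\,\theta_j\T P_{s_j}\theta_j+\frac2\varepsilon(\theta-\theta_j)\T P_{s_j}(\theta-\theta_j).
\]
Insert \eqref{eq:heavy}--\eqref{eq:delay}, and use $(1+\varepsilon)(1+2\varepsilon)\le1+4\varepsilon\le3$, $\eta\le\varepsilon^2$ and $D_{j-i}\le D_j$. The result is
\[
\tfrac12\E_\QQ\,\theta\T P_{s_j}\theta\le\frac1q\sum_{i=0}^{q-1}D_{j-i}+32\varepsilon D_j+C_2K^3 .
\]

Under $\PP_0$, Lemma~\ref{lem:chaos}(a) applies conditionally on the data. By Cauchy--Schwarz and \eqref{eq:Lp}, its remainder satisfies $\E_\QQ|R|\le e^\gamma\sqrt{24N+8d}=o(d)$. Hence $D_j\le\frac{\beta^2}2\E_\QQ\,\theta\T P_{s_j}\theta+\beta^2$ for large $d$. We conclude that
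\[
D_j\le\beta^2\Big(\frac1q\sum_{i=0}^{q-1}D_{j-i}+32\varepsilon D_j\Big)+\beta^2(C_2+1)K^3,\qquad1\le j\le J .
\]

\emph{Step 4: proof of (i).}
Let $\bar D=\max_{1\le j\le J}D_je^{-\rho'j/q}$. At a maximizing index, the last inequality and \eqref{eq:contr} give $\bar D\le\vartheta\bar D+\beta^2(C_2+1)K^3$. Thus
\[
\E_\QQ V_N=D_J\le\frac{\beta^2(C_2+1)}{1-\vartheta}\,K^3e^{\rho'K}.
\]
This bound does not depend on $\gamma$, although the dimension from which it holds does. Taking $B=uu\T$ and $\varepsilon=\frac12$ in \eqref{eq:DV} gives $\E_\QQ\ip u\theta^2\le4D_J+2$. For a suitable $C$, Markov's inequality now proves (i) under $\QQ$. The complementary event lies in $\{V_N\le\gamma\}$, so it has the same probability under $\PP_1$.

\emph{Step 5: proof of (ii).}
Let $Z$ be the average over $\theta$ of $\Lambda\mathbf 1\{V_N\le\gamma\}$, with the data held fixed. Then
\[
\PP_1(\mathcal E\cap\{V_N\le\gamma\})=\E_0[\mathbf 1_{\mathcal E}Z]\le\PP_0(\mathcal E)^{1/2}(\E_0Z^2)^{1/2}.
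\]
Let primes refer to an independent copy $\theta'$ of $\theta$, so that $\E_0Z^2=\E_0[\Lambda\Lambda'\mathbf 1\{V_N\le\gamma,\,V_N'\le\gamma\}]$. Put $X=\sum_t\mu_t\mu_t'$. On the event in this expectation,
\[
\Lambda\Lambda'=e^{X}\exp\sum_t\Big((\mu_t+\mu_t')Y_t-\tfrac12(\mu_t+\mu_t')^2\Big).
\]
The second factor is a probability density with respect to $\PP_0$. We split according to whether $X\le\beta^2$. By Cauchy--Schwarz and \eqref{eq:Lp} with $p=4$,
\[
\E_0Z^2\le e^{\beta^2}+e^{6\gamma}\,\PP_0(X>\beta^2)^{1/2}.
\]
By Lemma~\ref{lem:chaos}(b) and Chebyshev's inequality, $\PP_0(X>\beta^2)\le(4N+4d)/d^2\to0$. Together with (i), this gives
\[
\limsup\PP_1(\mathcal E)\le e^{\beta^2/2}\limsup\PP_0(\mathcal E)^{1/2}+\Gamma/\gamma .
\]
Letting $\gamma\to\infty$ proves (ii).
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:converse}}\label{app:converse}
Let $0<\alpha<1$. Suppose that for infinitely many $d$, a linear scheme with at most $kd$ channel uses has $\xi\le\alpha\Delta$ on all of $\mathcal Q_d(\Delta)$. It suffices to show that $\alpha\ge e^{-\rho_\kappa k}$. All limits below are along these $d$.

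\emph{Step 1: the instance.}
Fix $\beta>\beta_\kappa$ and $\rho'>\rho(\beta)$, and put $z=\beta+1/\beta$. Then
\[
\frac{z+2}{z-2}=\Big(\frac{\beta+1}{\beta-1}\Big)^2<\kappa .
\]
After multiplying all losses, $\lambda$, $L$ and $\Delta$ by one constant, we may assume that $\lambda<z-2$ and $z+2<L$. For a symmetric matrix $A$, define
\[
F(w)=\tfrac12w\T(zI-A)w-e_1\T w .
\]
When all clients hold the same quadratic \eqref{eq:quad}, each channel output is an affine function of $(H,b)$, with coefficients determined by $S$ and the past. For this $F$, it can be computed from one linear measurement of $A$. The scheme can be run in this way for every $A$, whether or not $F$ lies in $\mathcal Q_d(\Delta)$.

\emph{Step 2: restarts.}
Fix an integer $m\ge1$, and put $\zeta=\alpha^m$ and $f_0=-1/(2\beta)$. Start from $w_0=0$. For $j=0,\dots,m-1$, measure $F(w_j)$ and set
\[
\Delta_j=\max\{F(w_j)-f_0,0\}+\zeta,\qquad c_j=\sqrt{\Delta/\Delta_j}.
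\]
Run the scheme with a fresh seed on the quadratic $w\mapsto c_j^2[F(w_j+w/c_j)-F(w_j)]$. This quadratic has the same Hessian as $F$, and its coefficients are affine in $A$. If the output is $\hat w$, set $w_{j+1}=w_j+\hat w/c_j$. At the end, spend $d$ measurements to obtain the gradient
\[
g=(zI-A)w_m-e_1 .
\]
For large $d$, after padding, this is a strategy with $Kd$ measurements, where $K=\lceil mk\rceil+2$. Both $w_m$ and $g$ are determined by its data.

\emph{Step 3: the gradient is small under $\PP_0$.}
Let $\Omega$ be the event that $\lambda I\preceq zI-W\preceq LI$ and $|F^*-f_0|\le\zeta$. Since $F^*=-\frac12e_1\T(zI-W)^{-1}e_1$ when the Hessian is positive definite, (F1) gives $\PP_0(\Omega)\to1$.

Fix $W$ in $\Omega$ and write $G_j=F(w_j)-F^*$. Then $G_0\le2$ and $G_j\le\Delta_j\le G_j+2\zeta$. Each rescaled quadratic therefore lies in $\mathcal Q_d(\Delta)$, and
\[
\E G_{j+1}\le\alpha\,\E\Delta_j\le\alpha(\E G_j+2\zeta).
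\]
It follows that $\E G_m\le2(m+1)\alpha^m$. On $\Omega$ we also have $\|g\|^2\le2LG_m$ and $\|w_m\|\le(1+\|g\|)/\lambda$. Define
\[
a^2=400Le^{\beta^2}(m+1)\alpha^m,\qquad\mathcal E=\{\|g\|>a\}\cup\{\|w_m\|>(1+a)/\lambda\}.
\]
Markov's inequality gives $\limsup\PP_0(\mathcal E)\le e^{-\beta^2}/100$. By Proposition~\ref{prop}(ii),
\begin{equation}\label{eq:transfer}
\limsup\PP_1(\mathcal E)\le0.1 .
\end{equation}

\emph{Step 4: the gradient cannot be too small under $\PP_1$.}
Let $(\lambda_1,v)$ be the top eigenpair of $A$, and define the linear form $\psi(x)=\ip xv\ip v\theta$. The definition of $g$ gives
\begin{equation}\label{eq:identity}
\psi(e_1)=(z-\lambda_1)\psi(w_m)-\psi(g).
\end{equation}
The law of $A$ is orthogonally invariant, so $v$ is uniform on the sphere up to sign. By (F2), $|\psi(e_1)|$ converges in law to $\sqrt{1-\beta^{-2}}\,|\mathcal N(0,1)|$. With $c=0.1\sqrt{1-\beta^{-2}}$, this yields
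\begin{equation}\label{eq:start}
\limsup\PP_1(|\psi(e_1)|<c)\le0.1 .
\end{equation}

The joint density of $(\theta,A)$ depends on $\theta$ only through $\|\theta\|$ and $\theta\T A\theta$. The reflection $\tilde\theta=\theta-2\ip v\theta v$ preserves both. Hence $(\tilde\theta,A,S)$ has the same law as $(\theta,A,S)$. Let $u$ be a unit vector determined by the data, and thus by $(A,S)$. Then $\psi(u)=\frac12(\ip u\theta-\ip u{\tilde\theta})$, and the two inner products have the same law. Proposition~\ref{prop}(i) with $\gamma=20\Gamma$ gives
\begin{equation}\label{eq:overlap}
\limsup\PP_1\big(\psi(u)^2>20\Gamma\big)\le0.1 .
\end{equation}

Apply \eqref{eq:overlap} to the directions of $w_m$ and of $g$, taking $u=e_1$ for a zero vector. Combining \eqref{eq:transfer}--\eqref{eq:overlap}, we find that with probability at least $0.6-o(1)$,
\[
c\le\sqrt{20\Gamma}\,\Big(|z-\lambda_1|\,\frac{1+a}\lambda+a\Big).
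\]
By (F2), $\lambda_1\to z$ in probability, while $c$, $a$ and $\Gamma$ do not depend on $d$. Therefore
\[
c^2\le20\Gamma a^2=8000\,CLe^{\beta^2}(m+1)K^3e^{\rho'K}\alpha^m .
\]
This holds for every $m$, and $K\le mk+3$. Taking $m$-th roots and letting $m\to\infty$ gives $\alpha\ge e^{-\rho'k}$. Finally, let $\rho'\downarrow\rho(\beta)$ and $\beta\downarrow\beta_\kappa$. Since $\rho(\cdot)$ is continuous, $\alpha\ge e^{-\rho_\kappa k}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
Condition on the past and drop the index $t$. Write $g=\nabla F(p)$ and $\eta=\tau^2\omega/\lambda$. Smoothness and convexity of the squared norm give
\begin{align*}
\E F(w^+)&\le F(p)-\eta\|g\|^2+\tfrac{L\eta^2}2\E\|\hat g\|^2,\\
\tfrac\lambda2\E\|a^+-w^*\|^2&\le\tfrac{(1-\tau)\lambda}2\|a-w^*\|^2+\tfrac{\tau\lambda}2\|p-w^*\|^2-\tau\ip g{(1-\tau)(a-p)+p-w^*}+\tfrac{\tau^2}{2\lambda}\E\|\hat g\|^2 .
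\end{align*}
Since $\tau(a-p)=p-w$, the inner-product term equals $(1-\tau)\ip g{w-p}+\tau\ip g{w^*-p}$. By strong convexity, this is at most
\[
(1-\tau)F(w)+\tau F^*-F(p)-\tfrac{\tau\lambda}2\|p-w^*\|^2 .
\]
The condition $\tau\le1/(\omega\sqrt\kappa)$ gives $L\eta^2\le\tau^2/\lambda$. Let $\Phi=F(w)-F^*+\frac\lambda2\|a-w^*\|^2$. Adding the two bounds and using \eqref{eq:moments}, we obtain
\[
\E\Phi^+\le(1-\tau)\Phi-\eta\|g\|^2+\frac{\tau^2}\lambda\big(\omega\|g\|^2+\sigma^2\big)=(1-\tau)\Phi+\frac{\tau^2\sigma^2}\lambda .
\]
Initially $\Phi\le2\Delta$, by strong convexity. Iterating $T$ times proves the theorem. \hfill$\blacksquare$

\end{document}
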